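# A Short Proof of Last-Iterate Convergence for Distributed Stochastic Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Jin, Qiao and Zhang showed that, for distributed momentum SGD with Robbins–Monro step sizes, the gradient of a smooth non-convex loss at the last iterate tends to zero almost surely and in mean square. We give a short direct proof under the same hypotheses. The increments of the *cube* of the gradient norm are controlled, in absolute value, by the same series that the descent inequality bounds. The cube therefore has finite total variation, and both limits follow without a martingale convergence theorem or a crossing argument. A variant of the proof removes the bounded-gradient hypothesis.

## I. Introduction

Training a model on data held by $m$ workers leads to the problem

$$\min_{x\in\mathbb R^N} g(x),\qquad g(x)=\frac1m\sum_{i=1}^m g_i(x),\tag{1}$$

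where worker $i$ can sample only the gradient of its own loss $g_i$. Three standard forms of **distributed stochastic gradient descent (SGD)** keep communication low:

- **Periodic Simple-Averaging SGD (PSASGD)** [2] replaces all local models by their mean at regular intervals.
- **Elastic Averaging SGD (EASGD)** [3] pulls the local models toward a shared anchor.
- **Decentralized Parallel SGD (D-PSGD)** [4] lets each worker average with its neighbors.

Wang and Joshi [5] wrote the three methods as one matrix recursion. Yu, Jin and Yang [6] bounded time-averaged gradient norms for distributed methods with momentum. Cheng, Jin, Qiao and Zhang [1, Theorem II.1] then obtained convergence of the last iterate. Their proof expands products of mixing matrices, unrolls the momentum, combines two energy inequalities, and ends with an argument by contradiction about interval crossings.

That last step addresses the central difficulty. For gradient norms $a_n$ and step sizes $\epsilon_n$, a descent inequality gives $\sum_n\epsilon_na_n^2<\infty$, which by itself yields only $\liminf a_n=0$. Bertsekas and Tsitsiklis [7] obtained the full limit for plain SGD. Orabona [8] shortened their proof by extending a lemma on sequences from [9], [10], and Liu and Yuan [11] carried his argument over to momentum on a single machine.

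This is the simplest earlier route we know. Once $\sum_n\epsilon_na_n^2<\infty$ is established, it has three further steps:

1. Show that the accumulated noise converges, by the martingale convergence theorem.
2. Show that the accumulated bias converges.
3. Apply the lemma on sequences, whose proof excludes infinitely many excursions of $a_n$ between two levels.

The same pattern appears in the general theorem of Li and Milzarek [12] and in recent work such as [13].

**Contributions.**

- We prove [1, Theorem II.1] in full, replacing these three steps by **a one-step inequality for $a_n^3$**. The only limit theorems used are monotone and bounded convergence.
- We handle momentum and disagreement between workers by **one scalar recursion**, which also covers the anchor of EASGD.
- We show separately that the method **does not need bounded gradients**.

Several ingredients are borrowed. The change of variable that removes momentum is standard [14], [6], [11], and [1] uses it for a convex rate estimate. Passing to a cube is a known device in connection with Barbălat's lemma: if $f\in L^2(0,\infty)$ has a bounded derivative, then $(f^3)'=3f^2f'$ is integrable. See Tao [15] and Farkas and Wegner [16, proof of Lemma 6]. For SGD, Bottou [17] and Bottou, Curtis and Nocedal [18] control the increments of the *squared* gradient norm, at the price of additional smoothness assumptions. To our knowledge, the use of the cube to bound the total variation along a stochastic gradient method is new.

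## II. Main Results

### A. Definitions of Convergence

For a random sequence $\{x_n\}$ we consider two properties.

- **Last-iterate almost-sure convergence:** $\|\nabla g(x_n)\|\to0$ with probability one.
- **Last-iterate mean-square convergence:** $\mathbb E\|\nabla g(x_n)\|^2\to0$.

Points of $\mathbb R^N$ are row vectors, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Another matrix norm would change only the constants in the assumptions.

### B. General Momentum-Based Iteration

The state is a matrix $X\in\mathbb R^{r\times N}$ with rows $x^{(1)},\dots,x^{(r)}$. For D-PSGD and PSASGD, $r=m$. For EASGD, $r=m+1$ and the last row is the anchor.

For $i\le m$, row $i$ of $G(X)$ is $\nabla g_i(x^{(i)})$, and row $i$ of $G(X,\xi)$ is its stochastic estimate $\nabla g_i(x^{(i)},\xi^{(i)})$. The anchor row of both matrices, if present, is zero.

Fix a communication period $k\ge1$ and a mixing matrix $W\in\mathbb R^{r\times r}$. Let $W_n=W$ if $k$ divides $n$, and $W_n=I$ otherwise. From a given $X_1$ and $v_0=0$, with independent samples $\xi_1,\xi_2,\dots$, the iteration of [1] is

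$$v_n=\alpha v_{n-1}+\epsilon_nG(X_n,\xi_n),\qquad X_{n+1}=W_n(X_n-v_n).\tag{2}$$

The mean of the workers is $\bar x_n=\frac1m\sum_{i=1}^m x_n^{(i)}$.

### C. Last-Iterate Convergence

The hypotheses are those of [1].

**Assumption II.1.** The loss $g$ is non-negative and continuously differentiable, and:

1. $\mathbb E_{\xi_n}G(X,\xi_n)=G(X)$ for all $X$.
2. $W$ is symmetric and doubly stochastic. Its eigenvalue $1$ is simple, and its other eigenvalues lie in $(-1,1)$.
3. $\|G(X)-G(Y)\|\le L\|X-Y\|$ and $\|G(X)\|\le M$ for all $X,Y$.
4. For all $x$,
$$\sum_{i=1}^m\mathbb E_{\xi_n}\|\nabla g_i(x,\xi_n^{(i)})-\nabla g_i(x)\|^2\le\sigma_0^2,\qquad \frac1m\sum_{i=1}^m\|\nabla g_i(x)-\nabla g(x)\|^2\le\sigma_1^2.$$

In [1], item 2 is written for $W_n$ and applied at the communication rounds, where $W_n=W$.

**Assumption II.2.** The momentum coefficient satisfies $0\le\alpha<1$. The step sizes $\epsilon_n>0$ decrease to zero, with $\sum_n\epsilon_n=\infty$ and $\sum_n\epsilon_n^2<\infty$.

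**Theorem II.1** (Cheng, Jin, Qiao and Zhang [1])**.** *Under Assumptions II.1 and II.2, the iterates of (2) satisfy*

$$\|\nabla g(\bar x_n)\|\to0\quad\text{a.s.}\qquad\text{and}\qquad\mathbb E\|\nabla g(\bar x_n)\|^2\to0.$$

The proof is in Appendix B, and its idea is the choice of exponent. One step changes the gradient norm $a_n$ by $O(\epsilon_n)$ in conditional mean. To first order, it therefore changes $a_n^2$ by $O(\epsilon_na_n)$, which descent does not control. It changes $a_n^3$ by $O(\epsilon_na_n^2)$, which descent makes summable. This step needs no cancellation, so the noise can be bounded in absolute value.

The proof uses neither $\sigma_1$ nor the monotonicity of $\epsilon_n$. It also gives both limits with any single row $x_n^{(i)}$ in place of $\bar x_n$.

### D. Last-Iterate Convergence Without Bounded Gradients

The single-machine results [7], [8], [11] allow unbounded gradients. So does the present method, if $t^3$ is replaced by $t^3/(1+t)$.

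**Theorem II.2.** *Theorem II.1 remains true when the condition $\|G(X)\|\le M$ is deleted from Assumption II.1.*

This extension is proved in Appendix C and is not needed for Theorem II.1.

## III. Conclusion

Last-iterate convergence of momentum-based PSASGD, EASGD and D-PSGD follows from three summability estimates. The workers stay close to one auxiliary sequence, descent along that sequence bounds the weighted sum of squared gradient norms, and this sum bounds the total variation of the cubed gradient norm. The convex rate and the hitting-time estimate in [1] are separate statements under different hypotheses and are not treated here.

## Appendix

### A. Useful Lemmas

Both lemmas are standard.

**Lemma A.1.** *If $\nabla g$ is $L$-Lipschitz, then $g(x+h)\le g(x)+\langle\nabla g(x),h\rangle+\frac L2\|h\|^2$.*

*Proof.* Integrate $\langle\nabla g(x+th)-\nabla g(x),h\rangle\le Lt\|h\|^2$ over $t\in[0,1]$. ∎

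**Lemma A.2.** *Let $0\le\lambda<1$ and let $p\ge1$ be an integer. If non-negative numbers satisfy $b_n\le\lambda b_{n-p}+c_n$ for $n>p$, then for every $T$,*

$$(1-\lambda)\sum_{n=1}^Tb_n^2\le\sum_{n=1}^pb_n^2+\frac1{1-\lambda}\sum_{p<n\le T}c_n^2.$$

*Proof.* Convexity of the square gives $b_n^2\le\lambda b_{n-p}^2+c_n^2/(1-\lambda)$. Sum over $p<n\le T$ and rearrange. ∎

### B. Proof of Theorem II.1

Write $G_n=G(X_n,\xi_n)$, and let $\mathbb E_n$ denote expectation given $\xi_1,\dots,\xi_{n-1}$. The letter $C$ denotes finite constants independent of $n$ and $T$.

By item 3 of Assumption II.1, each $\nabla g_i$, and hence $\nabla g$, is $L$-Lipschitz and bounded by $M$. Items 1 and 4, applied row by row, give

$$\mathbb E_n\|G_n\|^2\le\|G(X_n)\|^2+m\sigma_0^2\le M^2+m\sigma_0^2=:B^2.\tag{3}$$

In particular, every $v_n$ and $X_n$ is square integrable.

Let $\mathbf 1\in\mathbb R^r$ be the column of ones and $u=\mathbf 1/r$. Define

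$$y_n=u^\top\Big(X_n-\frac{\alpha}{1-\alpha}v_{n-1}\Big),\qquad d_n=\|X_n-\mathbf 1y_n\|,\qquad a_n=\|\nabla g(y_n)\|.$$

Since $u^\top W_n=u^\top$, iteration (2) gives $y_{n+1}-y_n=-u^\top(v_n-\alpha v_{n-1})/(1-\alpha)$. That is,

$$y_{n+1}=y_n-\gamma_nh_n,\qquad \gamma_n=\frac{m\,\epsilon_n}{r(1-\alpha)},\qquad h_n=\frac1m\sum_{i=1}^m\nabla g_i(x_n^{(i)},\xi_n^{(i)}).\tag{4}$$

Here $h_n$ is an average of rows of $G_n$, and every row of $X_n$ lies within $d_n$ of $y_n$. Therefore

$$\|h_n\|\le\|G_n\|,\qquad\|\mathbb E_nh_n-\nabla g(y_n)\|\le Ld_n,\qquad\|\nabla g(\bar x_n)\|\le a_n+Ld_n.\tag{5}$$

**Step 1: the workers stay close to $y_n$.** The orthogonal projection $P=I-\mathbf 1u^\top$ commutes with $W$, so $PX_{n+1}=W_nP(X_n-v_n)$. By item 2, $WP$ has operator norm $\rho<1$. Thus $\|PX_{n+1}\|\le\|PX_n\|+\|v_n\|$, and the right side may be multiplied by $\rho$ when $k$ divides $n$. This happens once in any $k$ consecutive steps, so

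$$\|PX_n\|\le\rho\|PX_{n-k}\|+\sum_{j=n-k}^{n-1}\|v_j\|\qquad(n>k).$$

Also, by (2),

$$\|v_n\|\le\alpha\|v_{n-1}\|+\epsilon_n\|G_n\|.$$

Apply Lemma A.2 to both recursions, using $\big(\sum_{j=n-k}^{n-1}\|v_j\|\big)^2\le k\sum_{j=n-k}^{n-1}\|v_j\|^2$ in the first. Since $d_n\le\|PX_n\|+\frac{\alpha}{1-\alpha}\|v_{n-1}\|$, taking expectations gives

$$\sum_{n=1}^T\mathbb E d_n^2\le C+C\sum_{n=1}^T\mathbb E\|v_n\|^2\le C+C\sum_{n=1}^T\gamma_n^2\,\mathbb E\|G_n\|^2.\tag{6}$$

By (3) and $\sum_n\gamma_n^2<\infty$, it follows that $\sum_n\mathbb E d_n^2<\infty$.

**Step 2: descent.** Lemma A.1, (4) and (5) give

$$\mathbb E_ng(y_{n+1})\le g(y_n)-\gamma_na_n^2+L\gamma_na_nd_n+\frac L2\gamma_n^2\,\mathbb E_n\|G_n\|^2.$$

Use $2\gamma_na_nd_n\le d_n^2+\gamma_n^2a_n^2$, take expectations, and sum. Because $g\ge0$,

$$\sum_{n=1}^T\gamma_n\mathbb E a_n^2\le g(y_1)+\frac L2\sum_{n=1}^T\mathbb E\big[d_n^2+\gamma_n^2a_n^2+\gamma_n^2\|G_n\|^2\big].\tag{7}$$

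By Step 1, (3) and $a_n\le M$, it follows that $\sum_n\gamma_n\mathbb E a_n^2<\infty$.

**Step 3: the cube has finite variation.** By (4) and (5),

$$|a_{n+1}-a_n|\le L\gamma_n\|G_n\|.\tag{8}$$

Insert $s=a_n$ and $t=a_{n+1}$ in the identity

$$t^3-s^3=3s^2(t-s)+(t+2s)(t-s)^2.$$

The value $a_n$ is determined by $\xi_1,\dots,\xi_{n-1}$, and $\mathbb E_n\|G_n\|\le B$ by (3). Since $0\le t+2s\le3M$, we obtain

$$\boxed{\ \mathbb E\,|a_{n+1}^3-a_n^3|\le3LB\,\gamma_n\mathbb E a_n^2+3ML^2B^2\gamma_n^2.\ }$$

The right side is summable by Step 2.

The three steps show that the non-negative series

$$\sum_{n\ge1}\big(d_n^2+\gamma_na_n^2+|a_{n+1}^3-a_n^3|\big)$$

has finite expectation, so it is finite almost surely. Fix a sample path on which it is finite. Then $d_n\to0$, and $a_n^3$ converges because its increments are absolutely summable. The limit is zero, since $\sum_n\gamma_na_n^2<\infty$ while $\sum_n\gamma_n=\infty$.

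By (5), $\|\nabla g(\bar x_n)\|\le a_n+Ld_n\to0$ almost surely. Since $\|\nabla g(\bar x_n)\|\le M$, bounded convergence gives $\mathbb E\|\nabla g(\bar x_n)\|^2\to0$. ∎

### C. Proof of Theorem II.2

Keep the notation of Appendix B. Item 4 gives $\|G(\mathbf 1y_n)\|^2\le m(a_n^2+\sigma_1^2)$, and the Lipschitz condition gives $\|G(X_n)\|\le\|G(\mathbf 1y_n)\|+Ld_n$. The first inequality of (3) therefore yields

$$\mathbb E_n\|G_n\|^2\le C(1+a_n^2+d_n^2).\tag{9}$$

Both $a_n$ and $d_n$ grow at most linearly in $(X_n,v_{n-1})$, so induction shows that $G_n$, $v_n$ and $X_n$ are square integrable. Formulas (4)–(8) used $M$ only for this integrability, so they remain valid.

Put $w_n=\mathbb E[d_n^2+\gamma_na_n^2]$. By (6), (7) and (9),

$$\sum_{n=1}^Tw_n\le C+C\sum_{n=1}^T\gamma_n^2\,\mathbb E[1+a_n^2+d_n^2]\le C+C\sum_{n=1}^T\gamma_nw_n.$$

In the last sum, $C\gamma_n\le\frac12$ for all but finitely many $n$. Absorbing those terms into the left side gives $\sum_nw_n<\infty$.

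Now let $\phi(t)=t^3/(1+t)$, an increasing homeomorphism of $[0,\infty)$. It satisfies

$$0\le\phi'(t)\le\frac{3t^2}{1+t},\qquad \phi''(t)=2-\frac2{(1+t)^3}\in[0,2],\qquad t^2\le1+2\phi(t).$$

Taylor's formula gives $|\phi(t)-\phi(s)|\le\phi'(s)|t-s|+(t-s)^2$. With (8) and (9), this yields

$$\mathbb E_n|\phi(a_{n+1})-\phi(a_n)|\le C\gamma_n\phi'(a_n)(1+a_n+d_n)+C\gamma_n^2(1+a_n^2+d_n^2).$$

Since $\phi'(a_n)(1+a_n+d_n)\le3a_n^2+3a_nd_n$, the right side has expectation at most $C(w_n+\gamma_n^2)$. Hence

$$V=\phi(a_1)+\sum_{n\ge1}|\phi(a_{n+1})-\phi(a_n)|$$

is integrable, and $a_n$ converges almost surely. As in Appendix B, $\sum_nw_n<\infty$ forces $a_n\to0$ and $d_n\to0$, so $\|\nabla g(\bar x_n)\|\to0$ almost surely.

Finally, $\phi(a_n)\le V$ for every $n$, so

$$\|\nabla g(\bar x_n)\|^2\le2a_n^2+2L^2d_n^2\le2+4V+2L^2\sum_{j\ge1}d_j^2.$$

The last expression is integrable and does not depend on $n$. Dominated convergence gives $\mathbb E\|\nabla g(\bar x_n)\|^2\to0$. ∎
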